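# Minimax Dynamic Regret of Noiseless Online Convex Optimization in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner faces $T$ convex losses on a subset of $\mathbb R^d$, whose total sup-norm variation is at most $V$, and competes with the minimizer of each round. The minimax dynamic regret is of order $V$ if each loss is revealed in full, and of order $V^{1/3}T^{2/3}$ under noisy gradients. We study the case in which the learner observes an exact gradient or an exact value at the point it plays. For every $d\ne2$, the minimax regret is $V(T/V)^{(d-1)/(3d+1)}$ for Lipschitz losses and $V(T/V)^{(d-1)/(4d+4)}$ for smooth losses, up to factors polynomial in $d$ and $\log T$. The two kinds of feedback give the same rates, and the policy for values does not need to know $V$. We also cover all intermediate Hölder classes. For $d=2$ the upper bounds hold, but we do not prove matching lower bounds.

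## 1. Introduction

Many systems are tuned while they operate. The operator chooses a configuration, pays its cost, and measures that cost or its gradient. Conditions drift, so the operator must keep searching, and every trial is paid for.

Besbes et al. (2015) model drift by a budget $V$ on the total change of the losses. Two extremes are understood. If each loss is revealed in full, playing the previous minimizer has dynamic regret $O(V)$ (Jadbabaie et al. 2015). With noisy gradients, the optimal rate is $V^{1/3}T^{2/3}$ (Besbes et al. 2015).

The standard feedback of online convex optimization is exact but local, and lies between these extremes. The full-information policy cannot be run, and the noisy lower bound does not apply. Yang et al. (2016, Table 1) record no improved bound in terms of function variation for true gradients. An $O(\sqrt{TV})$ bound has since been obtained for smooth losses (Wan et al. 2023), but the gap to the $\Omega(V)$ lower bound remains polynomial.

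*What is the minimax dynamic regret under exact local feedback in a given dimension? Are gradients more useful than values?*

### 1.1 Our Contributions

Let $q\in[1,2]$ measure smoothness, with $q=1$ for Lipschitz losses and $q=2$ for smooth losses. Define
$$\gamma=\frac{d-1}{(q+2)(d-1)+4q}.$$

- With subgradients alone and known $V$, a deterministic policy has regret $O(d\log^4T\cdot V(T/V)^\gamma)$ (Theorem 1).
- With one value per round and unknown $V$, a randomized policy has the same rate up to a factor polynomial in $d$ and $\log T$ (Theorem 2). This policy is not computationally efficient.
- For $d\neq2$, every policy has regret $\Omega(V(T/V)^\gamma/(d^2\log^2T))$, even if it observes both values and gradients (Theorem 3).

**Table 1.** The exponent of $T/V$ in the regret.

| Losses | Earlier upper bound | $d=1$ | $d=3$ | $d=4$ | every $d\ne2$ |
|---|---|---|---|---|---|
| Lipschitz | $2/3$ | $0$ | $1/5$ | $3/13$ | $\frac{d-1}{3d+1}$ |
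| Smooth | $1/2$ (gradients), $2/3$ (values) | $0$ | $1/8$ | $3/20$ | $\frac{d-1}{4d+4}$ |

### 1.2 Key Challenges

A convex loss can descend gently and then rise steeply. We call such a rise a *wall*. A learner that advances slowly pays a little in many rounds, and one that advances quickly pays for overshooting the wall.

To obtain the right rate, a policy must remember old walls, although it cannot see which of them have moved. We use this memory only to choose step lengths. A wrong memory can then cost time or cause an overshoot, but it never excludes the minimizer. Convexity allows only about $\delta^{-(d-1)/2}$ independent walls of depth $\delta$, which is how the dimension enters the exponent.

For the lower bound, the minimizer must visit that many walls while using little variation. Rotating a linear loss is too expensive, because it changes the loss far from the minimizer. We use a hierarchy of affine functions in which most moves cause only a local change.

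### 1.3 Paper Organization

Section 2 reviews related work. Section 3 gives the model and the common tools. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

### 1.4 Notations

Norms are Euclidean, $\mathbb B$ is the unit ball, and $a_+=\max\{a,0\}$. We write $a\lesssim b$ if $a\le Pb$ for a universal polynomial $P$ in $d$ and $\log T$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. Throughout,
$$p=\frac{d-1}2,\qquad \gamma=\frac{p}{2p+2q+pq},\qquad H_*=(T/V)^\gamma .$$

## 2. Related Work

**Non-stationary convex optimization.** Besbes et al. (2015) introduce the variation budget and the restarting argument. X. Liu et al. (2025) obtain regret $\tilde O(d^{5/3}V^{1/3}T^{2/3})$ from noisy values, a bound that also applies to exact values. Yang et al. (2016) study the path length of the minimizers. Chiang et al. (2013) and Yu et al. (2026) study gradient variation, mainly under two-point feedback.

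**Asymmetric losses.** Slow upward search is classical in posted pricing (Kleinberg and Leighton 2003). Paes Leme et al. (2021) prove lower bounds for pricing against a drifting value, and Hu et al. (2025) for non-stationary first-price auctions. Both concatenate batches in which the learner must choose between many small losses and one large loss. Lemma 9 uses an argument of this type. The random checks in Section 4.2 resemble those of Paes Leme et al. (2021).

**Convex geometry and search.** The exponent $(d-1)/2$ for approximating convex bodies is due to Dudley (1974) and Bronshtein and Ivanov (1975), and Lemma 3 is their argument. Piecewise-linear models go back to Kelley (1960). Cuts from inexact values appear in Nemirovski and Yudin (1983), Agarwal et al. (2013) and Lee et al. (2018). We also use the radial transform (Renegar 2016, Grimmer 2018), fixed-share weights (Herbster and Warmuth 1998), and medians over covers at several scales, as in contextual search (A. Liu et al. 2021).

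## 3. Problem Formulation and Main Results

### 3.1 Problem Formulation

Let $K\subseteq\mathbb B$ be compact and convex with nonempty interior. The class $\mathcal F_1$ consists of the convex $f:\mathbb R^d\to\mathbb R$ with $f(K)\subseteq[0,1]$ whose subgradients on $K$ have norm at most $1$.

For $q\in(1,2]$, the class $\mathcal F_q$ consists of the differentiable $f\in\mathcal F_1$ that have a global minimizer in $K$ and satisfy
$$\|\nabla f(x)-\nabla f(y)\|\le\|x-y\|^{q-1}\qquad\text{whenever }\|x-y\|\le1.$$
The requirement on the minimizer is the vanishing-gradient condition of Yang et al. (2016).

Fix $T\ge4$ and $1\le V\le T$. An adversary chooses $f_1,\dots,f_T\in\mathcal F_q$ with $V[1,T]\le V$, where
$$V[s,t]=\sum_{i=s}^{t-1}\max_K|f_{i+1}-f_i|.$$
The learner knows $K$, $q$ and $T$. In round $t$ it plays $x_t\in K$ and observes a subgradient of $f_t$ at $x_t$, or the value $f_t(x_t)$. With $\Delta_t=f_t-\min_Kf_t$, its dynamic regret is $\mathrm{DR}_T=\sum_t\Delta_t(x_t)$.

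On $K$ we have $|\Delta_s-\Delta_t|\le2V[s,t]$. Also, every subgradient $g$ of $f_t$ at $x\in K$ satisfies
$$\|g\|\le2\Delta_t(x)^{1-1/q}.\tag{1}$$
For $q=1$ this is immediate, with $0^0=1$. For $q>1$, a step of length $\|g\|^{1/(q-1)}\le1$ along $-g$ lowers $f_t$ by at least $(1-1/q)\|g\|^{q/(q-1)}$. This decrease is at most $\Delta_t(x)$, which gives (1).

### 3.2 Basic Tools

We use three classical facts.

- A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum 1960).
- Some ellipsoid containing $K$ has volume at most $d^d\operatorname{vol}K$ (John's theorem).
- For a unit vector $w$, the set $\{x\in\mathbb B:\langle w,x\rangle\le1/(2d)\}$ lies in an ellipsoid of volume at most $e^{-1/(20d)}\operatorname{vol}\mathbb B$ (Grötschel et al. 1988, Section 3.3).

**Lemma 1.** *For $C\ge1$, $H\ge H_*$ and $\omega>0$,*
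$$\min\Big\{\frac{\omega T}{H},\ \frac VH\Big(\frac{C}{H\omega^{1/q}}\Big)^p\Big\}\le C^2VH_*.$$

*Proof.* The geometric mean of the two terms, with weights $p/(p+q)$ and $q/(p+q)$, is $\frac VH\big(C^qT/(VH^q)\big)^{p/(p+q)}$. This decreases in $H$ and equals $C^{pq/(p+q)}VH_*$ at $H=H_*$. ∎

The next lemma bounds the number of deep cuts when earlier cuts recede at unit speed.

**Lemma 2.** *Let $w_1,\dots,w_n\in\mathbb B$, let $u_1,\dots,u_n$ be unit vectors, and let $0\le t_1\le\dots\le t_n\le\tau$. Suppose that $0<\delta\le2$ and*
$$\langle u_j,w_j-w_i\rangle\ge\delta-(t_i-t_j)\qquad\text{for all }j<i.$$
*Then $n\le(1+\tau)(72/\delta)^{p+1}$.*

*Proof.* It suffices to bound the number of indices in one unit time window, which we shift to $[0,1]$. Let $B_i$ be the ball with center $w_i$ and radius $2-t_i$, and let
$$C_i=\{x\in B_i:\langle u_i,x-w_i\rangle>2-t_i-\delta\}.$$
For $j<i$ and $x\in B_i$,
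$$\langle u_j,x-w_j\rangle\le2-t_i+\langle u_j,w_i-w_j\rangle\le2-t_j-\delta.$$
So the caps $C_i$ are disjoint subsets of $3\mathbb B$. Each contains a cone of height $\delta/2$ and base radius $\sqrt{\delta/2}$. The volume of the unit $d$-ball is at most twice that of the unit $(d-1)$-ball. Hence there are at most $2d\,3^d(2/\delta)^{p+1}\le(72/\delta)^{p+1}$ caps. ∎

**Lemma 3.** *For $0<\delta\le1$ there is a family $\mathcal N_\delta$ of compact convex sets with $\ln|\mathcal N_\delta|\le2d^2(25/\delta)^p\ln(12/\delta)$ and the following property. For every nonempty compact convex $S\subseteq\mathbb B$, some $Q\in\mathcal N_\delta$ satisfies $S\subseteq\operatorname{int}Q$ and $Q\subseteq S+2\delta\mathbb B$.*

*Proof.* By a volume comparison, the sphere of radius $2$ has a $\sqrt\delta$-net $X$ with $|X|\le2d(25/\delta)^p$. Given a unit vector $u$, let $x$ maximize $\langle u,\cdot\rangle$ on $S$. Choose $a=x+tu$ on the sphere with $t\geq1$. Take $a'\in X$ within $\sqrt\delta$ of $a$, and let $x'$ be its projection onto $S$. Since $\langle a'-x',x-x'\rangle\le0$,
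$$t\langle u,x-x'\rangle\le\langle a-a',x-x'\rangle-\|x-x'\|^2\le\delta/4.$$
The convex hull of the projections of $X$ is therefore within Hausdorff distance $\delta/4$ of $S$. Round these projections to a fixed $(\delta/4)$-net of $\mathbb B$ of size at most $(12/\delta)^d$. Let $Q$ be the hull of the rounded points plus $\delta\mathbb B$. ∎

### 3.3 Main Results

**Theorem (informal).** *For $d\ne2$ and $K=\mathbb B$, the minimax dynamic regret over $\mathcal F_q$ is $V(T/V)^\gamma$, up to factors polynomial in $d$ and $\log T$. This holds for gradient feedback, for value feedback, and for both together. The upper bounds hold for every $d$ and every $K$.*

## 4. Dynamic Regret Upper Bounds

Both policies run a cutting-plane method and approach its query points along segments. On each segment they choose *waypoints*, beyond which they expect a wall. Each step covers about a fraction $1/H$ of the remaining distance to a waypoint. By convexity, an overshoot $o$ then shows that the gap at the waypoint is at least of order $Ho$.

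### 4.1 Dynamic Regret Rates under Gradient Feedback

Set $\epsilon=1/T$, $H=\lceil H_*\rceil+1$ and $N=\lceil3d\ln T\rceil$. The policy keeps an *anchor* $y\in K$, initially arbitrary, and a convex *model* $m$, initially zero.

**Line search toward $c$.** Fix $v=c-y$ at the start. A played point with subgradient $g$ is *accepted* if $\langle g,v\rangle<0$, and *rejected* otherwise. An accepted point becomes the anchor.

1. Set $\theta=2m(y)+\epsilon$. Let $w$ be the point of $[y,c]$ closest to $c$ with $m(w)\le\theta$.
2. Play $z=y+(w-y)/H$ if $\|w-y\|>\epsilon$, and $z=w$ otherwise. Repeat until a point is rejected or $w$ is accepted. If $w\ne c$ is accepted, return to step 1.
3. If $c$ was accepted, set $\ell=0$ and $o=0$. Otherwise some $z$ was rejected, with subgradient $g$. In that case set $\ell(x)=\langle g,x-z\rangle$ and $o=\langle g,z-y\rangle$. Then bisect $[y,z]$ down to length at most $\epsilon$. An accepted midpoint replaces the near end, and a rejected one replaces the far end.
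4. Update $m\leftarrow\max\{m-\theta,\ell,0\}$, using the last $\theta$. Return the subgradient at the last rejected point, or the one at $c$ if nothing was rejected.

We call $o$ the *overshoot* of the search. We have $0\le m\le2$ on $K$, and $\theta$ at least doubles at each return to step 1. So a search takes $O(H\log^2T)$ rounds. Fix an integer $T_0=O(NH\log^2T)$, at least $NH$, that bounds the length of $N$ searches.

**Algorithm 1.** Work in batches of $T_0$ rounds. At the start of a batch set $S=K$. Then repeat the following $N$ times, or until $S$ is empty:

- Search toward the centroid $c$ of $S$, obtaining $g$.
- Set $S\leftarrow\{x\in S:\langle g,x-c\rangle<0\}$.

Play $y$ for the rest of the batch. The anchor and the model carry over between batches.

**Theorem 1.** *Algorithm 1 satisfies $\mathrm{DR}_T=O(d\log^4T\cdot V(T/V)^\gamma)$.*

*Proof.* Complete the last batch by repeating $f_T$. There are at most $N\lceil T/T_0\rceil=O(NT/H)$ searches. Let $W_b$ be the variation from the first round of batch $b$ to the first round of batch $b+1$. Put
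$$A_1=1+2W_1,\qquad A_{b+1}=3\epsilon+2W_b+2W_{b+1}.$$
Then $A_b\ge\epsilon+2W_b$ and $\sum_bA_b\le8V$.

*Step 1: the anchor has gap at most $A_b$ throughout batch $b$.* This is clear for $b=1$. By convexity, accepting a point never raises the current loss of the anchor.

Let $x^*$ minimize the first loss of batch $b$. At the end of the batch, $\operatorname{vol}S<\epsilon^d\operatorname{vol}K$. So some $x\in x^*+\epsilon(K-x^*)$ was removed by a subgradient $g$, observed at a point $z'$ in a round $s$. We have $\langle g,x-c\rangle\ge0$ and $\langle g,c-z'\rangle\ge0$, so $f_s(z')\le f_s(x)$. That search ended with its anchor within $\epsilon$ of $z'$, and $\|x-x^*\|\le2\epsilon$. Adding twice the variation before and after round $s$ proves the claim for batch $b+1$.

In batch $b$, the first rejected point $z$ of a search thus has gap at most $A_b+o$. Bisection points lie between the anchor and $z$, so their gaps are at most $2A_b+o$. All other played points have gap at most $A_b$. Indexing the searches by $i$,
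$$\mathrm{DR}_T\le16T_0V+O(\log T)\sum_io_i.\tag{2}$$

*Step 2: $\sum_i\theta_i\le60NV$.* Suppose search $i$ lies in batch $b$ and ends in round $t$. Let $U_i$ and $U_i'$ be the values of $\max_K(m-\Delta_t)$ before and after its model update. Both are nonnegative. Step 1 gives
$$\theta_i\le2(U_i+2W_b+A_b)+\epsilon\le2U_i+5A_b.$$
Since $\ell_i\le\Delta_t+2W_b$ on $K$, we also have $U_i'\le(U_i-\theta_i)_++A_b$. Hence
$$\theta_i\le2\min\{\theta_i,U_i\}+5A_b\le2(U_i-U_i')+7A_b.$$
Now $U_1=0$, and $U_{i+1}-U_i'$ is at most twice the intervening variation. So $\sum_i(U_i-U_i')\le2V$, and the claim follows.

*Step 3: overshoots.* Searches with $o_i\le A_b$ contribute at most $8NV$. Any other search has $o_i>\epsilon$, so its first rejected point was $y+(w_i-y)/H$, where $w_i$ is its last waypoint. Let $g_i$ be the subgradient at that rejected point. By (1),
$$\ell_i(w_i)=(H-1)o_i\ge Ho_i/2,\qquad \epsilon/2\le\|g_i\|\le\min\{1,\,3o_i^{1-1/q}\}.$$
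Divide these searches into $O(\log^2T)$ groups, each with $o_i\in(\omega,2\omega]$ and $\|g_i\|\in(\sigma,2\sigma]$. For a nonempty group, $\delta=H\omega/(4\sigma)$ satisfies
$$H\omega^{1/q}/20\le\delta\le\ell_i(w_i)/\|g_i\|\le2.$$

Let $F_i=\sum_{j\le i}\theta_j$. For $j<i$, the model used in search $i$ is at least $\ell_j-(F_{i-1}-F_j)$. It is at most $\theta_i$ at $w_i$, so $\ell_j(w_i)\le F_i-F_j$. Within the group, this gives
$$\Big\langle\frac{g_j}{\|g_j\|},\,w_j-w_i\Big\rangle\ge\delta-\frac{F_i-F_j}{\sigma}.$$
By Lemma 2, Step 2 and $\sigma\le1$, the total overshoot of the group is at most
$$2\omega\,\frac{61NV}{\sigma}\Big(\frac{72}\delta\Big)^{p+1}\le O(N)\,\frac VH\Big(\frac{1440}{H\omega^{1/q}}\Big)^p.$$
It is also $O(N\omega T/H)$, by the number of searches. Lemma 1 bounds it by $O(NVH_*)$. Substituting in (2) finishes the proof. ∎

### 4.2 Dynamic Regret Rates under Value Feedback

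Two changes are needed without gradients. Cuts must be computed from values that drift has perturbed, and waypoints must be predicted without knowing the directions of the walls.

#### 4.2.1 Cuts from Inexact Values

**Lemma 4.** *Let $\Lambda=\ln(16T)$. There are an integer $L\lesssim1$, a number $\kappa\in(0,1/20]$ with $1/\kappa\lesssim1$, and a deterministic procedure with the following property. It queries fewer than $L$ points $u_i\in K$ and receives arbitrary answers $a_i\in[0,\Lambda]$. Every convex $G:K\to[1,e^\Lambda]$ with $|\ln G(u_i)-a_i|\le3\kappa$ for all $i$ satisfies $G>\frac12\min_ie^{a_i}$ on $K$.*

*Proof.* Put $\lambda=16d^2\Lambda$, $\eta=1/(16\sqrt d\lambda^2)$, $\kappa=\lambda\eta^2/3$ and $\rho=1/(2d)$. Start from an ellipsoid containing $K$ of volume at most $d^d\operatorname{vol}K$. In each iteration, use coordinates in which the current ellipsoid is $\mathbb B$. Choose a unit vector $w$ as below, and pass to the smallest ellipsoid containing $\{u\in\mathbb B:\langle w,u\rangle\le\rho\}$.

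If $\rho\mathbb B\not\subseteq K$, choose $w$ with $\langle w,\cdot\rangle\le\rho$ on $K$.

Otherwise query $z=0$. Define the score of a queried point $x$ as its answer minus $\lambda\|x\|^2$. Query the neighbors $z\pm\eta e_j$. If one of them improves the score by more than $\lambda\eta^2$, move there and repeat. The score of $z$ stays in $[0,\Lambda]$. So there are at most $\Lambda/(\lambda\eta^2)$ moves, $\|z\|\le\rho/2$, and all queries lie in $K$. At the end choose $w=z/\|z\|$, or any unit vector if $z=0$.

At this final $z$,
$$\ln G(z\pm\eta e_j)-\ln G(z)\le\pm2\lambda\eta z_j+4\lambda\eta^2.$$
The right side has absolute value at most $\lambda\eta\le1$. Let $g\in\partial G(z)$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we get $|g_j/G(z)-2\lambda z_j|\le2\lambda^2\eta$, and so $\|g/G(z)-2\lambda z\|\le1/8$. A discarded point $u\in K\cap\mathbb B$ has $\langle z,u-z\rangle\ge0$ and $\|u-z\|\le2$. Hence $G(u)\ge\frac34G(z)$.

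Let $\xi=e^{-\Lambda}/8$ and run $\lceil20d^2\ln(d/\xi)\rceil+1$ iterations. For any $x\in K$, a volume comparison shows that some $u\in x+\xi(K-x)$ is discarded. By convexity, $G(u)\le G(x)+\frac18\le\frac98G(x)$. Therefore $G(x)\ge\frac23e^{-3\kappa}\min_ie^{a_i}>\frac12\min_ie^{a_i}$. ∎

#### 4.2.2 A Policy for Unknown Variation

A *test* is a point together with an interval. A loss passes the test if its value at the point lies in the interval. A *record* consists of a radius $r$, an anchor $y$, a reference value $\mu$ and at most $L$ tests. It is *valid* for a loss that passes all its tests.

The policy keeps a stack of records with radii $1,\frac12,\frac14,\dots$. The smallest allowed radius is $2^{-\lceil\log_2T\rceil}$. The bottom record has $\mu=0$, an arbitrary anchor $y$, and the single test $(y,[0,1])$. If it is popped, it is put back at once.

**Algorithm 2.** In each round, toss a fair coin.

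- On heads, or if the top record has the smallest radius, *check*. Play the point of a uniformly random test of the top record, and pop the record if the test fails.
- Otherwise *work*. Play the next point of the attempt defined below. If the attempt succeeds, push its record. If it fails, pop the top record.

A new attempt starts after every push or pop.

**Attempts.** Suppose the top record has radius $2r$, anchor $y$ and reference value $\mu_0$. Set
$$\mu=\mu_0+2r,\qquad H=\lceil r^{-\gamma/(1-\gamma)}\rceil,\qquad T_1=\lceil4L\ln T\rceil.$$
First *wait*: play $y$ for $H+T_1$ work rounds, and fail if any value exceeds $\mu$. Then run the procedure of Lemma 4, answering each query $u$ by a *probe*. Write
$$z(\tau)=y+\tau(u-y),\qquad\ell(\tau)=\mu+r-4r\tau.$$
A probe uses a *ladder*, a finite subset of $(0,\frac12]$ containing $\frac12$, specified below.

1. Play $z(\tau)$ for the ladder points in increasing order, until a value exceeds $\ell(\tau)$.
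2. If none does, make an *improvement*. Set $y\leftarrow z(\frac12)$ and $\mu\leftarrow\mu-r$, discard the tests stored by this attempt, and restart the procedure of Lemma 4. Fail at the ninth improvement.
3. Otherwise let $\tau'$ be the first ladder point that exceeds. Define the *overshoot* $o$ as its observed value minus $\mu$. Bisect between its predecessor (possibly $0$) and $\tau'$, using the same comparison with $\ell$. Stop at a bracket $[\tau^-,\tau^+]$ of length at most $\kappa r/8$.
4. Fail if $\tau^-<r/8$. Otherwise answer $\ln(1/\tau^-)$ and store the test $|f(z(\tau^-))-\ell(\tau^-)|\le\kappa r$.

The attempt succeeds when the procedure finishes. Its record has radius $r$, the final $y$ and $\mu$, the stored tests, and the further test $f(y)\le\mu+\kappa r$.

**Ladders.** For each $r$, the *scales* are the numbers $\omega=625\,rH2^j\le1$ with $j=0,1,\dots$. Each scale has a resolution $\delta=H\omega^{1/q}$ and supplies a waypoint $\tau_\omega$ to every probe.

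If $\delta>1$, set $\tau_\omega=1$. Otherwise keep a probability distribution on $\mathcal N_\delta$, initially uniform and retained across attempts. Each $Q\in\mathcal N_\delta$ predicts
$$\tau_Q=\max\{\tau\in[0,1]:z(\tau)\in Q\},$$
or $0$ if this set is empty. Let $\tau_\omega$ be a weighted median of these predictions.

The ladder consists of $\frac12$ and, for every scale, those of the following numbers that lie in $(0,\frac12]$:
$$\tau_\omega\qquad\text{and}\qquad\tau_\omega\big(1-(1+1/H)^{-i}\big),\quad1\le i\le H\log_2(1/r).$$
It has $\lesssim H$ points. If a ladder point $\tau'\le\tau_\omega$ has predecessor $\tau$, then
$$\tau'-\tau\le r\qquad\text{or}\qquad\tau_\omega-\tau'\ge H(\tau'-\tau).\tag{3}$$

A probe *hits* scale $\omega$ if $o\in(64\omega,128\omega]$. The distribution at that scale, if there is one, is then updated:

- If $\tau_\omega<\tau'$, halve the weights of all $Q$ with $\tau_Q\le\tau_\omega$.
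- Otherwise, halve the weights of all $Q$ with $\tau_Q\ge\tau_\omega$.

Then normalize, and mix in the uniform distribution with weight $1/8$.

**Theorem 2.** *Algorithm 2, which does not use $V$, satisfies $\mathbb E[\mathrm{DR}_T]\lesssim V(T/V)^\gamma$.*

#### 4.2.3 Analysis

**Lemma 5.** *If a record is valid for $f\in\mathcal F_1$, then $\min_Kf\ge\mu-3r$.*

*Proof.* This is clear for the bottom record. Otherwise $r\le\frac12$. For $u\in K$, define
$$\psi_u(\tau)=f(y+\tau(u-y))-\ell(\tau),\qquad G(u)=1/\max\{\tau\in[0,1]:\psi_u(\tau)\le0\}.$$
The anchor test gives $\psi_u(\tau)\le-r/2+4\tau$, so $1\le G\le8/r\le e^\Lambda$. The epigraph of $G$ is
$$\{(u,s):s\ge1,\ s[f(y+(u-y)/s)-\mu-r]+4r\le0\}.$$
This set is convex because the perspective of a convex function is convex.

For a queried $u$, its test gives $|\psi_u(\tau^-)|\le\kappa r$. Convexity and $\psi_u(0)\le-r/2$ then give
$$\psi_u((1-2\kappa)\tau^-)\le0<\psi_u((1+3\kappa)\tau^-).$$
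So every answer is within $3\kappa$ of $\ln G(u)$. Every answer is at least $\ln2$, so Lemma 4 gives $G>1$ on $K$. That is, $f(u)>\ell(1)=\mu-3r$ for all $u\in K$. ∎

The *lifetime* of a record runs from the start of the attempt that built it until it is popped. For the bottom record, it starts when the record is put on the stack. Lifetimes of records with equal radius are disjoint.

**Lemma 6.** *A popped record of radius $r'$ has variation more than $\kappa r'/4$ over its lifetime. Hence $\lesssim V/r'$ records of this radius are popped.*

*Proof.* Suppose the variation is at most $\kappa r'/4$. Consider one of the record's brackets. The value observed at $\tau^-$ was at most $\ell(\tau^-)$, and the value at $\tau^+$ exceeded $\ell(\tau^+)$. The function $\psi_u$ is $4$-Lipschitz. So every loss in the lifetime has
$$|\psi_u(\tau^-)|\le\kappa r'/4+4(\tau^+-\tau^-)\le\kappa r'.$$
The anchor test also holds, as does the bottom record's test. Thus the record is valid throughout, and no check fails.

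Now consider an attempt on top of it, with $r=r'/2$. The wait cannot fail, by the anchor test. A ninth improvement would exhibit a value at most $\mu_0-7r$, contradicting Lemma 5. Finally, the current anchor was observed with value at most $\mu$, so $z(\tau)$ has value at most $\mu+r/4+2\tau$. Exceeding $\ell(\tau)\ge\mu+r-2\tau$ requires $\tau>3r/16$. Hence $\tau^-\ge r/8$.

No attempt fails either, so the record is not popped. ∎

Let $r(t)$ and $\mu(t)$ be the radius and reference value of the top record in round $t$. Define
$$E_t=(\mu(t)-\min_Kf_t)_+,\qquad\Sigma=V+\sum_t(r(t)+E_t).$$
The *error* of an attempt is $e=3r+W+\max_tE_t$, where $W$ is the variation during the attempt and the maximum is over its rounds. Attempts are disjoint in time, so their errors sum to at most $2\Sigma$.

Let $x$ be the current anchor, or a point of the current probe whose observed value did not exceed $\ell$. In every round $t$ of that probe,
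$$f_t(x)\le\mu+e,\qquad\Delta_t(x)\le e,\qquad\mu-\min_Kf_t\le e.\tag{4}$$

**Lemma 7.** *The sum of $o_+$ over all probes is $\lesssim\Sigma+VH_*$.*

*Proof.* An attempt makes at most $9L$ probes, and only after waiting $H$ rounds. So probes with $o\le64\cdot625\,rH$ contribute $\lesssim\sum_tr(t)$. Every other probe hits a scale, because $o\le1$. There are $O(\log^2T)$ pairs $(r,\omega)$, so it suffices to treat one pair.

Call a hit *clean* if its attempt has $e\le\omega$. The number of unclean hits is $\lesssim\Sigma/\omega$.

Split time into at most $1+V/(H\omega)$ intervals, each with internal variation at most $H\omega$. Fix one interval, let $s$ be its first round, and put
$$S=\{x\in K:\Delta_s(x)\le3H\omega\}.$$
If $\delta\le1$, let $Q\in\mathcal N_\delta$ approximate $S$ as in Lemma 3. Consider a clean hit whose overshoot is observed in a round $t$ of this interval. We show that it does not halve the weight of $Q$.

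*Case $\tau_\omega<\tau'$.* By (4), $\Delta_t(z(\tau_\omega))\le\omega$. So $z(\tau_\omega)\in S\subseteq\operatorname{int}Q$, and $\tau_Q>\tau_\omega$.

*Case $\tau_\omega\ge\tau'$.* Let $\tau$ be the predecessor of $\tau'$. By (4),
$$f_t(z(\tau'))-f_t(z(\tau))\ge63\omega>2r.$$
Thus $\tau'-\tau>r$, and the second alternative of (3) holds. Take $g\in\partial f_t(z(\tau'))$. For $\tau''\in[\tau_\omega,1]$ and $x\in S$,
$$\langle g,z(\tau'')-z(\tau')\rangle\ge63H\omega,\qquad\langle g,x-z(\tau')\rangle\le\Delta_t(x)\le5H\omega.$$
By (1) and (4), $\|g\|\le2(129\omega)^{1-1/q}\le23\,\omega^{1-1/q}$. So $z(\tau'')$ is at distance more than $2\delta$ from $S$. If $\delta\le1$, this gives $\tau_Q<\tau_\omega$.

If $\delta>1$, only the second case can occur, and its conclusion is impossible in $\mathbb B$. Such scales have no clean hits. So assume $\delta\le1$, which implies $H\omega\le1$.

An update halves at least half of the total weight. It therefore multiplies the weight of $Q$ by at least $7/6$ on a clean hit, and by at least $7/12$ on any hit. This weight stays in $[1/(8|\mathcal N_\delta|),1]$. An interval with $n$ hits, of which $n'$ are unclean, thus satisfies
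$$n\ln(7/6)\le\ln(8|\mathcal N_\delta|)+n'\ln2.$$
Sum over the at most $2V/(H\omega)$ intervals and apply Lemma 3. Since there are also $\lesssim T/H$ probes at this radius, the total overshoot at this scale is
$$\lesssim\Sigma+\min\Big\{\frac{\omega T}H,\ \frac VH\Big(\frac{25}{H\omega^{1/q}}\Big)^p\Big\}.$$
If $H\ge H_*$, apply Lemma 1. Otherwise $p>0$, and the choice of $H$ gives $r\ge H^{-(1+q+2q/p)}$. Together with $\omega\ge625\,rH$, this bounds the second term of the minimum by $VH\le VH_*$. ∎

*Proof of Theorem 2.*

*Step 1: $\mathrm{DR}_T\lesssim\Sigma+VH_*$.* There are three kinds of rounds.

- A passed check, a successful waiting round, or a ladder point that does not exceed $\ell$ costs at most $E_t+2r(t)$.
- A failed check or wait plays a point that was observed with value at most $\mu(t)+r(t)$ during the lifetime of the popped record. It costs at most $E_t+r(t)$ plus the variation over that lifetime. These variations sum to $O(V\log T)$.
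- Each probe has $\lesssim1$ other rounds. By (4) and convexity, each costs at most $o_++3e$.

Lemma 7 gives the claim.

*Step 2: with probability at least $1-1/T$, $\Sigma\lesssim V+\sum_tr(t)$.* Call round $t$ *invalid* if the top record is not valid for $f_t$. An invalid round causes a pop with conditional probability at least $1/(2L)$. By a union bound, with probability at least $1-1/T$ there are no $T_1$ consecutive invalid rounds without a pop.

Assume this event. A successful attempt lasts at least $T_1$ rounds without a pop, so a run of invalid rounds contains at most one push. The bottom record is always valid, so the run contains $O(\log T)$ pops. Its length is therefore $O(T_1\log T)$.

Always $\mu(i+1)\le\mu(i)+6r(i)$. If $s\le t$ is the last valid round, Lemma 5 gives
$$E_t\le3r(s)+6\sum_{i=s}^{t-1}r(i)+V[s,t].$$
Since $t-s\lesssim1$, summing over $t$ proves the claim.

*Step 3: $\mathbb E\sum_tr(t)\lesssim VH_*$.* Rounds with the smallest radius contribute at most $1$. Because the coin is fair, the other rounds contribute in expectation twice what the work rounds contribute.

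An attempt to build radius $r$ ends with a push at radius $r$, a pop at radius $2r$, or the horizon. By Lemma 6 there are $\lesssim V/r$ such attempts, and each has $\lesssim H$ work rounds. They contribute
$$\lesssim\min\{rT,\ Vr^{-\gamma/(1-\gamma)}\}\le VH_*.$$
Summing over the $O(\log T)$ radii proves the claim.

The event excluded in Step 2 adds at most $1$ to the expected regret. ∎

## 5. Dynamic Regret Lower Bounds

Take $K=\mathbb B$. We hide an independent wall in each of many disjoint caps and move the minimizer through the caps in turn. All walls can then be redrawn at once, for the same variation as redrawing a single wall.

### 5.1 Moving the Minimizer with Little Variation

For a unit vector $u$, let $D_u(x)=1-\langle u,x\rangle$. For $x\in\mathbb B$, the quantity $\sqrt{2D_u(x)}$ is the distance from $(x,\sqrt{1-\|x\|^2})$ to $(u,0)$ in $\mathbb R^{d+1}$. So on $\mathbb B$,
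$$\big|\sqrt{D_u}-\sqrt{D_v}\big|\le\|u-v\|/\sqrt2\le\sqrt{D_u}+\sqrt{D_v}.\tag{5}$$

We smooth functions by the Moreau envelope $\phi^{[h]}(x)=\min_y\{\phi(y)+\|x-y\|^2/(2h)\}$. If $\phi$ is convex and $G$-Lipschitz, then so is $\phi^{[h]}$. Its gradient is $(1/h)$-Lipschitz, and $\phi-hG^2/2\le\phi^{[h]}\le\phi$.

**Lemma 8.** *Let $d\ge3$, let $J\ge1$ and $1\le n\le2^{J(d-1)}$ be integers, and put $\delta=4^{-J}/(160d)$. There are unit vectors $u_1,\dots,u_n$ and convex $2$-Lipschitz functions $\varphi_1,\dots,\varphi_n$ with $(1/\delta)$-Lipschitz gradients such that, with $D_i=D_{u_i}$:*

1. *The caps $C_i=\{x\in\mathbb B:D_i(x)<5\delta\}$ are disjoint.*
2. *$D_i\le\varphi_i\le5$ on $\mathbb B$, and $\varphi_i=D_i$ on $C_i$.*
3. *$\sum_{i=1}^n\max_{\mathbb B}|\varphi_{i+1}-\varphi_i|\le7000\,dJ^2n\delta$, where $\varphi_{n+1}=\varphi_1$.*

*Proof.* Subdivide the cube $[0,1/(2\sqrt d)]^{d-1}$ dyadically to depth $J$. Assign to the subcube with center $a$ the unit vector $(a,\sqrt{1-\|a\|^2})$. Take the first $n$ leaves in depth-first order. Let $u_{i,k}$ be the vector of the depth-$k$ ancestor of leaf $i$, and let $u_i=u_{i,J}$. Then
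$$\|u_{i,l}-u_{i,k}\|\le2^{-k}\quad(l\ge k),\qquad\|u_i-u_j\|\ge\frac{2^{-J}}{2\sqrt d}\quad(i\ne j).$$
The second inequality and (5) give part 1.

Define the affine functions
$$\chi_{i,k}=\frac{2J}{J+k}D_{u_{i,k}}-4^{1-k}\quad(0\le k<J),\qquad\chi_{i,J}=D_i.$$
Put $\phi_i=\max_k\chi_{i,k}$ and $\varphi_i=\phi_i^{[\delta]}+\delta/2$.

On $C_i$, (5) gives $D_{u_{i,k}}\le4^{-k}$. So for $k<J$, the $3$-Lipschitz function $\chi_{i,k}-D_i$ is at most $-2\cdot4^{-k}\le-3\delta$ there. Thus $\phi_i=D_i$ within distance $\delta$ of $C_i$. Also $\phi_i\ge D_i$ everywhere and $\phi_i\le4$ on $\mathbb B$. The envelope of $D_i$ is $D_i-\delta/2$, attained at $y=x+\delta u_i$. These facts give part 2.

For $l>k$, (5) and the Cauchy–Schwarz inequality give, on $\mathbb B$,
$$\frac{D_{u_{i,l}}}{J+l}\le\frac{D_{u_{i,k}}}{J+k}+\frac{4^{-k}}{2(l-k)}.$$
Hence $\chi_{i,l}\le\chi_{i,k}+5J4^{-k}$. If leaves $i$ and $j$ share an ancestor at depth $k$, their pieces up to level $k$ coincide. It follows that $|\phi_i-\phi_j|\le5J4^{-k}$ on $\mathbb B$.

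The number of consecutive leaves whose lowest common ancestor has depth $k$ is at most
$$n2^{-(J-k-1)(d-1)}\le n4^{k+1-J}.$$
This is the step that needs $d\ge3$. So the changes from $\phi_1$ through $\phi_n$ sum to at most $20J^2n4^{-J}=3200\,dJ^2n\delta$. By the triangle inequality, returning to $\phi_1$ costs at most as much again. Smoothing adds at most $2\delta$ per change. This proves part 3. ∎

### 5.2 Minimax Lower Bound

Fix an integer $H\ge1$ and apply Lemma 8 with $n=H^2$. Put
$$h=\frac\delta{2H},\qquad\alpha=\frac1{4H^2},\qquad\sigma=\frac{h^{q-1}}8.$$
A *cycle* consists of $n$ phases of $H$ rounds each. At its start, draw $b_1,\dots,b_n$ independently and uniformly from $[\delta,4\delta]$. Let $P=\{x:D_i(x)\ge b_i\text{ for all }i\}$. The loss in phase $i$ is
$$f=\sigma\big(\alpha\varphi_i+\operatorname{dist}(\cdot,P)^{[h]}\big).$$

Here $\operatorname{dist}(x,P)^{[h]}=\psi(\operatorname{dist}(x,P))$, where $\psi(s)=s^2/(2h)$ for $s\le h$ and $\psi(s)=s-h/2$ for $s>h$. Points of $\mathbb B$ outside all caps lie in $P$. For $x\in C_j$,
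$$\operatorname{dist}(x,P)=(b_j-D_j(x))_+,\tag{6}$$
because the projection of $x$ onto the $j$th constraint stays in $C_j$, and so satisfies all the other constraints.

These losses are differentiable and belong to $\mathcal F_q$:

- Their values on $\mathbb B$ lie in $[0,1]$, and their gradients have norm at most $2\sigma\le1$.
- Gradients at distance $s$ differ by at most $\sigma\min\{4,2s/h\}\le s^{q-1}$.
- In phase $i$, the gradient vanishes at the interior point $(1-b_i+\alpha h)u_i$.

**Lemma 9.** *Every policy that observes values and gradients has expected regret at least $H\sigma\delta/96$ in each cycle.*

*Proof.* In phase $i$, the loss at $(1-b_i)u_i$ is $\sigma\alpha b_i$. So the gap $\Delta$ satisfies
$$\Delta(x)\ge\sigma\alpha(D_i(x)-b_i)+\sigma\psi(\operatorname{dist}(x,P)).\tag{7}$$
In particular, $\Delta\ge\sigma\alpha\delta$ outside $C_i$. Also $\Delta(x)\ge\sigma h/4$ whenever $D_j(x)\le b_j-h$ for some $j$. For $j=i$, this last bound uses $\alpha\le1/4$.

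Say that $j$ *owns* a round of the cycle if the round lies in phase $j$ or its action lies in $C_j$. Every round has at most two owners. Fix $j$, and condition on the policy's randomness, on earlier cycles, and on all $b_i$ with $i\ne j$.

Consider a reference run with $b_j=\delta$. Let $e_1,\dots,e_H$ be the values of $D_j$ at the actions in the first $H$ rounds that $j$ owns in this run. By (6), the true and reference feedback agree wherever $D_j>b_j$. So the two runs take the same actions up to and including the first of these rounds with $e_l\le b_j$. If there is no such round, they agree through all $H$ of them.

*Case 1: every $e_l\ge3\delta$.* With probability $1/3$ we have $b_j\le2\delta$. All $H$ rounds then occur in the true run, and by (7) each costs at least $\sigma\alpha\delta$. The expected cost is at least $\sigma\delta/(12H)$.

*Case 2: some $e_l<3\delta$.* The intervals $[e_l,e_l+h)$ have total length $\delta/2$. So with probability at least $1/6$, $b_j$ lies in $[3\delta,4\delta]$ and in none of them. The first round with $e_l\le b_j$ then has $e_l\le b_j-h$, and costs at least $\sigma h/4$. The expected cost is at least $\sigma\delta/(48H)$.

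Summing over the $H^2$ owners and dividing by two proves the lemma. ∎

**Theorem 3.** *Let $K=\mathbb B$ and $d\ne2$. For every randomized policy that knows $V$ and observes values and gradients, some sequence in $\mathcal F_q$ with variation at most $V$ gives*
$$\mathbb E[\mathrm{DR}_T]=\Omega\Big(\frac{V(T/V)^\gamma}{d^2\log^2T}\Big).$$
*In every dimension, some such sequence gives $\mathbb E[\mathrm{DR}_T]\ge V/32$.*

*Proof.* For the second claim, fix a unit vector $v$ and use $f_t(x)=\frac V{8T}\|x-s_tv/2\|^2$ with independent uniform signs $s_t$. The variation is at most $V/4$, and each round has expected gap at least $V/(32T)$. This also proves the first claim for $d=1$.

Now let $d\ge3$. Take $H=\lfloor H_*\rfloor$, and let $J\ge1$ be the least integer with $2^{J(d-1)}\ge H^2$. Then $J=O(\log T)$ and $\delta\ge H^{-2/p}/(640d)$. Since $\sigma\delta\ge\delta^qH^{1-q}/16$ and $1/\gamma=2+q+2q/p$,
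$$\frac{\sigma\delta}{H^3}=\Omega\big(d^{-2}H^{-1/\gamma}\big)=\Omega\Big(\frac V{d^2T}\Big).\tag{8}$$

Because $\gamma<1/3$, we have $H^3\le T$. Run $Z=\lfloor T/H^3\rfloor\ge T/(2H^3)$ independent cycles, and then keep the loss fixed. Redrawing the walls changes the loss on $\mathbb B$ by at most $4\sigma\delta$. With Lemma 8 and $\alpha n=1/4$, the variation per cycle is at most $\Gamma\sigma\delta$, where $\Gamma=2000\,dJ^2$.

Multiply all losses by $\min\{1,V/(Z\Gamma\sigma\delta)\}$. They remain in $\mathcal F_q$ and meet the variation budget. By Lemma 9 and (8), the expected regret is at least
$$\frac H{96}\min\Big\{Z\sigma\delta,\ \frac V\Gamma\Big\}=\Omega\Big(\frac{VH_*}{d^2\log^2T}\Big).$$
Some realization of the walls attains this average. ∎

## 6. Conclusion

Under exact local feedback, the exponent of the minimax dynamic regret depends on the dimension, and it is the same for gradients and values. We determined it for every $d\ne2$ and every $q\in[1,2]$.

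The plane remains open. There the exponent lies between $0$ and $1/7$ for Lipschitz losses, and between $0$ and $1/12$ for smooth losses. Our lower bound fails because the coarse levels of the hierarchy in Lemma 8 dominate the variation. It also remains to adapt to unknown $V$ from gradients alone, and to attain the rate efficiently from values.
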